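\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,enumerate,a4wide}
\usepackage[ruled,noline,linesnumbered]{algorithm2e}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\wid}{\operatorname{width}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{obs}[theorem]{Observation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Mixed lex-inequalities: A finite cutting plane algorithm for mixed integer programming over compact sets, and its oracle complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a mixed integer program with a real linear objective over a compact set $S$ that is accessible only through a linear optimization oracle. We solve it exactly with a finite cutting plane algorithm whose cuts are lex-inequalities with one continuous variable. This answers a question of Conforti, De Santis, Di Summa and Rinaldi, who treated the pure integer case. When there are $n$ integer variables with range $R$, their bound on the number of iterations can be of order $R^n$ even for convex $S$. We show that, for fixed $n$, $O(\log\log R)$ iterations and oracle calls suffice if $S$ is convex, and $O(m^n(\log 2m)^{O(n)}\log\log R)$ suffice if $S$ is a union of $m$ unknown convex sets. No deterministic algorithm achieves a better dependence on $R$ or a smaller exponent of $m$.
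\end{abstract}

\section{Introduction}

Most methods for mixed integer nonlinear programming solve a sequence of continuous relaxations. It is natural to ask what can be achieved when the continuous solver is the only access to the feasible region, and how many times it must be called. We study this question for
\begin{equation}\label{eq:problem}
\min\{cx+c'y:(x,y)\in S\cap(\Z^n\times\R^p)\},
\end{equation}
where $S\subseteq\R^{n+p}$ is an arbitrary compact set and $c,c'$ are real vectors. An {\em oracle call} takes a polyhedron $P$ and a linear function, and either returns a minimizer of the function over $S\cap P$ or reports that $S\cap P$ is empty.

This is the model of Conforti, De Santis, Di Summa and Rinaldi \cite{CDDR}. For $p=0$ and $c\in\Z^n$ they give a finite cutting plane algorithm based on {\em lex-inequalities}, which are related to inequalities of Neto \cite{Neto} and Gupte \cite{Gupte}. Their algorithm makes $n$ calls per iteration and adds at most $|S^\uparrow|$ cuts, where $S^\uparrow$ is a lexicographic rounding of $S$. If the variables have range $R$ in the lattice basis used, $|S^\uparrow|$ can be as large as $(R+1)^n$. They leave open whether the approach extends to $p>0$.

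We improve this result in both scope and efficiency. We first extend it to all problems \eqref{eq:problem}, with at most $|S^\uparrow|$ rounds of cuts (Theorem~\ref{thm:finite}). We then accelerate the algorithm so that, still with $O(n)$ calls per iteration, the number of iterations is at most
\begin{equation}\label{eq:bound}
(2n\log 2m)^{O(n)}\;m^n\,\log\log R
\end{equation}
(Theorem~\ref{thm:main}). The parameter $m$ is defined for every compact set and need not be known. It equals 1 if $S$ is convex, and it is at most the number of pieces if $S$ is a union of convex sets. The bound involves neither $p$, nor the objective, nor an accuracy parameter. Finally, we prove that $\Omega(\log\log R)$ calls are necessary already for pure integer programs over polytopes in $\R^3$, and that $(m/n)^n$ calls are necessary in general.

\smallskip

Finite cutting plane algorithms for mixed integer {\em linear} programs are known. Methods of Gomory type require an integer objective value, see Lee and Wiegele \cite{LW}, and Cook, Kannan and Schrijver \cite{CKS} showed that without such an assumption split cuts may fail to converge finitely. J\"org \cite{Jorg}, Chen, K\"u\c{c}\"ukyavuz and Sen \cite{CKSen} and Dash et al.\ \cite{Dash} obtain finite convergence from disjunctions with more terms. We borrow from \cite{CKSen} the idea of keeping one disjunction and refining it at the current solution. These algorithms work with an inequality description of a polyhedron, which is not available here.

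Quantitative results are also known for explicitly given polyhedra. Basu et al.\ \cite{plane} give a polynomial split cut algorithm in the plane. In fixed dimension, Bhardwaj and Narayanan \cite{BN} construct split proofs of polynomial size for the integer hull. They also optimize an integral objective on the integer variables with a number of split cuts linear in the integrality gap. These results use a more restrictive family of cuts and bound the running time, so they are not comparable with ours.

For convex sets, Lenstra's method \cite{Lenstra} decides feasibility by branching on flat directions, and bisection on the objective value turns it into an optimization method at the price of a logarithmic factor. Eisenbrand \cite{Eisenbrand} avoids the bisection for explicit linear systems by locating the objective value at which the truncated polyhedron ceases to be flat. Basu et al.\ \cite[Theorem 2.8]{BCDJ} show that in the pure integer case there is a branching proof of optimality whose size depends only on $n$. Our bounds determine, for fixed $n$, the cost of {\em finding} a disjunction that proves optimality. For first-order oracles the dependence on $R$ is logarithmic, and this is optimal \cite{BO,BJKM}. We know of no earlier bound in the model of \cite{CDDR} that is sublogarithmic in $R$, even for convex sets.

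\smallskip

Section~\ref{sec:lex} derives the mixed lex-inequalities, and Section~\ref{sec:alg} builds a finite algorithm on them. The bound \eqref{eq:bound} is proved in Section~\ref{sec:iter} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conc} discusses the limits of the results. Throughout, $\log$ is the logarithm in base 2, and computations with the answers of the oracle are exact.

\section{Lexicographic orderings and mixed lex-inequalities}\label{sec:lex}

We write $\prec$ for the lexicographic ordering in the standard basis and set $K:=\R^n_+$. Any other lattice basis can be used after a unimodular change of the variables $x$. Note that sets of the form $\{w:w\prec\bar w\}$ and $\{w:w\succeq\bar w\}$ are convex.

For $z\in K\cap\Z^n$, let $Q(z):=\conv\{x\in K\cap\Z^n:x\succeq z\}$, and for $k=1,\dots,n$ put
\[
d^k_k:=1,\qquad d^k_i:=z_k\prod_{j=i+1}^{k-1}(z_j+1)\quad(0\le i<k).
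\]

\begin{theorem}[{\cite[Lemma 2.1 and Theorem 2.2]{CDDR}}]\label{thm:cddr}
The set $Q(z)$ is a polyhedron with recession cone $K$. It is described by $x\ge0$ and $\sum_{i=1}^kd^k_i(x_i-z_i)\ge0$ for $k=1,\dots,n$.
\end{theorem}

We add a continuous variable $t$, which will be the objective value. For $L\in\R$ and $L<U\le\infty$, let
\[
Q(z,L,U):=\conv\{(t,x)\in\R\times(K\cap\Z^n):\ t\ge L,\text{ and }t\ge U\text{ if }x\prec z\}.
\]
The {\em mixed lex-inequalities} of $(z,L,U)$ are the $n+1$ inequalities
\begin{equation}\label{eq:mixed}
t\ge L,\qquad d^k_0\,\frac{t-L}{U-L}+\sum_{i=1}^kd^k_i(x_i-z_i)\ge0\quad(k=1,\dots,n),
\end{equation}
where the fraction is read as 0 if $U=\infty$.

\begin{proposition}\label{prop:hull}
The set $Q(z,L,U)$ is described by $x\ge0$ and \eqref{eq:mixed}. It contains $[L,\infty)\times Q(z)$ and $[U,\infty)\times K$, and all its points satisfy $(t,x)\succeq(L,z)$.
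\end{proposition}

\begin{proof}
The second sentence follows from the definition by taking convex hulls. If $U=\infty$, the set is $[L,\infty)\times Q(z)$ and Theorem~\ref{thm:cddr} gives the description. Otherwise replace $t$ by $x_0:=(t-L)/(U-L)$. The set whose hull is taken then contains all points of $\Z^{n+1}_+$ that are $\succeq(0,z)$, and each of its points arises from one of these by increasing $x_0$. By the statement on the recession cone, its hull is $Q((0,z))\subseteq\R^{n+1}$. Now apply Theorem~\ref{thm:cddr} in dimension $n+1$.
\end{proof}

As in \cite{CDDR}, for $x\in K$ we denote by $x^\uparrow$ the first point of $K\cap\Z^n$ that is $\succeq x$. If $x\notin\Z^n$, it is obtained by rounding up the first fractional entry and setting the later entries to 0. Clearly $x\preceq x'$ implies $x^\uparrow\preceq(x')^\uparrow$. We also need a closed set containing the integer points that precede $z$:
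\[
B(z):=\bigcup_{k=1}^n\{x\in K:x_i=z_i\text{ for }i<k,\ x_k\le z_k-1\}.
\]

\begin{obs}\label{obs:B}
Let $z\preceq z'$ be points of $K\cap\Z^n$. Then $B(z)$ contains every $x\in K\cap\Z^n$ with $x\prec z$, and every $x\in B(z)$ satisfies $x\preceq x^\uparrow\prec z$. Moreover $B(z)\subseteq B(z')$ and $Q(z')\subseteq Q(z)$.
\end{obs}

\begin{proof}
The first and last assertions are immediate. Let $x$ lie in the $k$-th polyhedron of $B(z)$. Then $x^\uparrow$ agrees with $z$ before position $k$, and $x^\uparrow_k=\lceil x_k\rceil\le z_k-1$. If $z$ and $z'$ first differ in position $j$, then $x$ lies in the polyhedron of $B(z')$ with index $\min\{j,k\}$.
\end{proof}

\section{The cutting plane algorithm}\label{sec:alg}

We use the term {\em cutting plane algorithm} as in \cite{CDDR}. Each iteration solves the current continuous relaxation and, unless the algorithm stops, adds one linear inequality that is satisfied by all points of $S\cap(\Z^n\times\R^p)$ and violated by the solution found.

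We begin by computing the range of each $x_i$ over $S$ with $2n$ calls. Again as in \cite{CDDR}, we round up the lower bounds, impose them, and translate them to 0. Thus from now on $x\in[0,R]^n$ for all $(x,y)\in S$, where $R\ge4$ is a known integer. Define
\[
\hat S:=\{(cx+c'y,\,x):(x,y)\in S\},\qquad S^\uparrow:=\{x^\uparrow:(t,x)\in\hat S\}.
\]
Linear functions and inequalities in $(t,x)$ are linear in $(x,y)$, so we may work with the compact set $\hat S$. We call $(t,x)\in\hat S$ {\em feasible} if $x\in\Z^n$. The lex-min point of the intersection of $\hat S$ with a polyhedron is found with $n+1$ calls, and the last call also supplies a corresponding $y$.

The algorithm maintains a finite set $Z\subseteq K\cap\Z^n$ containing $\mathbf0$, which divides $K\cap\Z^n$ into lexicographic intervals. For $z\in Z$ with successor $z^+$ in $Z$, let $X(z):=Q(z)\cap B(z^+)$. For the last point of $Z$, let $X(z):=Q(z)$. With the convention $\min\emptyset=\infty$, put
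\[
f(z):=\min\{t:(t,x)\in\hat S,\ x\in X(z)\}.
\]
Since $X(z)$ is a union of at most $n$ polyhedra, $f(z)$ costs at most $n$ calls. The {\em triple} $(z^*,L,U)$ of $Z$ is given by
\[
L:=\min_{z\in Z}f(z),\qquad z^*:=\text{the first $z\in Z$ with $f(z)=L$},\qquad U:=\min_{z\in Z,\ z\prec z^*}f(z).
\]
If $L<\infty$, then $L<U$. Finally, let $E(Z):=\{(t,x)\in\hat S:x\in X(z)\text{ for some }z\in Z\}$.

\begin{algorithm}[ht]
\caption{Mixed integer linear optimization over a compact set}\label{alg:main}
Set $S':=\hat S$ and $Z:=\{\mathbf0\}$, and compute the triple $(z^*,L,U)$.\\
If $S'=\emptyset$, report infeasibility. Otherwise find the lex-min point $(\bar t,\bar x)$ of $S'$.\label{step:lex}\\
If $\bar x\in\Z^n$, return the corresponding point of $S$.\label{step:opt}\\
If $(\bar t,\bar x)\in Q(z^*,L,U)$, insert $\bar x^\uparrow$ in $Z$ and update the triple. If now $L=\infty$, report infeasibility.\label{step:insert}\\
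Add to $S'$ an inequality \eqref{eq:mixed} violated by $(\bar t,\bar x)$, and go to step \ref{step:lex}.\label{step:cut}
\end{algorithm}

\begin{lemma}\label{lem:Z}
The set $E(Z)$ contains all feasible points, and it can only shrink when a point is inserted in $Z$. If $L<\infty$, then:
\begin{enumerate}[(i)]
\item $E(Z)\subseteq Q(z^*,L,U)$;
\item if $S'\supseteq E(Z)$ is compact, its lex-min point $(\bar t,\bar x)$ lies in $Q(z^*,L,U)$, and $\bar x\notin\Z^n$, then $\bar x^\uparrow\notin Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
A point $x\in K\cap\Z^n$ lies in $X(z)$ for the last $z\in Z$ with $z\preceq x$. An insertion replaces one set $X(z)$ by two sets, which are contained in it by Observation~\ref{obs:B}.

(i) Let $(t,x)\in\hat S$ with $x\in X(z)$. If $z\prec z^*$, then $t\ge U$. Otherwise $t\ge L$ and $x\in Q(z)\subseteq Q(z^*)$. In both cases Proposition~\ref{prop:hull} applies.

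(ii) Choose $x'\in X(z^*)$ with $(L,x')\in\hat S$. This point lies in $S'$, so by Proposition~\ref{prop:hull} we have $(L,z^*)\preceq(\bar t,\bar x)\preceq(L,x')$. Hence $z^*\preceq\bar x\preceq x'$, and since $\bar x\notin\Z^n$ we get $z^*\prec\bar x^\uparrow\preceq(x')^\uparrow$. If $z^*$ has a successor in $Z$, then $(x')^\uparrow$ strictly precedes it by Observation~\ref{obs:B}. Therefore $\bar x^\uparrow\notin Z$.
\end{proof}

\begin{theorem}\label{thm:finite}
Algorithm~\ref{alg:main} is a cutting plane algorithm that solves \eqref{eq:problem} with at most $(n+1)|S^\uparrow|$ cuts and at most $3n+1$ calls per iteration. If step~\ref{step:cut} adds all the inequalities \eqref{eq:mixed} at once, there are at most $|S^\uparrow|$ rounds of cuts.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:Z}, each inequality added is valid for the current set $E(Z)$ and for all later ones. Hence $E(Z)\subseteq S'$ at all times, and no feasible point is removed. Since $L=\infty$ means $E(Z)=\emptyset$, every output is correct.

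When step~\ref{step:cut} is reached, $(\bar t,\bar x)\notin Q(z^*,L,U)$. This is clear if no insertion took place. Otherwise $\bar x^\uparrow$ belongs to the new set $Z$, and we apply Lemma~\ref{lem:Z}(ii) to that set. As $\bar x\ge0$, one of the inequalities \eqref{eq:mixed} is violated.

By Lemma~\ref{lem:Z}(ii), each insertion adds a new point of $S^\uparrow$ to $Z$. The initial triple yields no cut, because $\hat S\subseteq Q(\mathbf0,L,\infty)$, and each later triple yields at most $n+1$ cuts, or one round. An iteration makes at most $n+1$ calls in step~\ref{step:lex} and computes at most two values of $f$.
\end{proof}

\section{Integer-free covers and the number of iterations}\label{sec:iter}

Let $w^*$ be the lex-min feasible point. If there is none, let $w^*=\infty$, a symbol that comes after all points. A set is {\em integer-free} if it contains no integer point at all.

\begin{definition}
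We denote by $m(S)$ the least positive integer $m$ such that the set
\[
\{x:(t,x)\in\hat S\text{ and }(t,x)\prec w^*\text{ for some }t\}
\]
can be covered by $m$ integer-free convex sets.
\end{definition}

This set is integer-free and lies in $[0,R]^n$. It is therefore covered by the $nR$ strips $j<x_i<j+1$ with $0\le j<R$, and $m(S)\le nR$ for every compact $S$. If $S$ is a union of $m$ convex sets, then so is the displayed set, and $m(S)\le m$. Our main result is the following.

\begin{theorem}\label{thm:main}
There is a deterministic cutting plane algorithm that solves \eqref{eq:problem} for every compact set $S$, uses only mixed lex-inequalities, and makes at most $3n+2$ calls per iteration. Its number of iterations is at most
\[
\min\Big\{(n+1)(|S^\uparrow|+2),\ \ (2n\log 2m)^{O(n)}\,m^n\log\log R\Big\},
\]
where $m=m(S)$ is not part of the input. In particular, $(2n)^{O(n)}\log\log R$ calls suffice when $S$ is convex.
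\end{theorem}

The algorithm is Algorithm~\ref{alg:main} together with a search for a better triple. For a polyhedron $P\subseteq\R^n$, let $\lambda(P)$ be the lex-min point of $\hat S\cap(\R\times P)$, or $\infty$ if this set is empty. The search looks for a few polyhedra that cover $\Z^n$ and satisfy $\lambda(P)\succeq w^*$. It encloses the points that precede $w^*$ in a few slabs, and treats the lattice hyperplanes in these slabs recursively.

\subsection{One convex set}

A {\em flat} is an affine subspace of $\R^n$ spanned by integer points. Fix a flat $F$ of dimension $r\ge1$. The lattice of integer vectors parallel to $F$ has a basis $b^1,\dots,b^r$ for which $\prod_i\|b^i\|_2$ is at most $2^{r(r-1)/4}$ times the determinant of the lattice \cite{LLL}. Since $\|b^i\|_2\ge1$, Cramer's rule and Hadamard's inequality give $|\alpha_i|\le2^{n^2}\|v\|_2$ whenever $v=\sum_i\alpha_ib^i$. We use this basis and an integer origin to identify $F$ with $\R^r$ and $F\cap\Z^n$ with $\Z^r$. In these coordinates $\Omega:=F\cap[0,R]^n$ has $\ell_\infty$-diameter at most $\Delta:=2^{n^2}nR$.

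For a nonempty compact set $T$, let $\wid_T(\pi):=\max\{\pi(x-x'):x,x'\in T\}$. This is a seminorm in $\pi$. By the flatness theorem \cite{KL}, there is an integer $\omega=O(n^2)$ such that every compact integer-free convex set $T\subseteq\R^r$ with $r\le n$ satisfies $\wid_T(\pi)\le\omega$ for some $\pi\in\Z^r\setminus\{\mathbf0\}$.

Call a finite set $T\subseteq\Omega$ {\em free} if $\conv(T)$ is integer-free. Let $G:=(n\Delta)^n$, and for nonempty finite $T\subseteq\Omega$ define the norm
\[
\|\pi\|_T:=\max\left\{\frac{\wid_T(\pi)}{\omega+1},\ \frac{\|\pi\|_\infty}{G}\right\}.
\]
Let $\pi_T$ be a nonzero integer vector of minimum norm, chosen by a fixed rule. Its entries are relatively prime.

\begin{lemma}\label{lem:flat}
If $T\ne\emptyset$ is free, then $1/G\le\|\pi_T\|_T\le1$.
\end{lemma}

\begin{proof}
The lower bound is clear. Take $\pi^0\in\Z^r\setminus\{\mathbf0\}$ with $\wid_T(\pi^0)\le\omega$. We are done if $\|\pi^0\|_\infty\le G$, so assume otherwise and put $v:=\pi^0/\|\pi^0\|_\infty$. Dirichlet's theorem gives an integer $1\le q\le G$ and $\pi\in\Z^r$ with $\|\pi-qv\|_\infty\le1/(n\Delta)<1$. Then $\|\pi\|_\infty=q$, so $\pi\ne\mathbf0$, and
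$\wid_T(\pi)\le\wid_T(qv)+\wid_T(\pi-qv)\le\omega+1$.
\end{proof}

Put $W:=4n(\omega+1)+1$. The {\em slab} of a nonempty free set $T$ is
\[
\Sigma(T):=\{x\in F:|\pi_Tx-\beta_T|<W\},\qquad\text{where }\beta_T:=\Big\lfloor\min_{x\in T}\pi_Tx\Big\rfloor,
\]
and $\Sigma(\emptyset):=\emptyset$. The integer points of a slab lie in $2W-1$ flats of dimension $r-1$. The next lemma is the source of the double logarithm.

\begin{lemma}\label{lem:chain}
There is an integer $D=O(n^2(\log n+\log\log R))$, depending only on $n$ and $R$, with the following property. If $\{x^1,\dots,x^\ell\}$ is free and $x^{j+1}\notin\Sigma(\{x^1,\dots,x^j\})$ for $1\le j<\ell$, then $\ell\le D$.
\end{lemma}

\begin{proof}
Let $T_j:=\{x^1,\dots,x^j\}$, $\pi^j:=\pi_{T_j}$ and $\mu_j:=\|\pi^j\|_{T_j}$. Let $C_j$ be the unit ball of $\|\cdot\|_{T_j}$ and $V_j$ the linear span of $C_j\cap\Z^r$. The sets $C_j$ decrease, and $\pi^j\in V_j$ by Lemma~\ref{lem:flat}. Hence the indices split into at most $n$ intervals on which $V_j$ is constant.

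Consider one such interval, with $V_j=V$ of dimension $k\ge1$, and put
\[
\Phi_j:=\frac{\vol_k(C_j\cap V)}{\det(\Z^r\cap V)}.
\]
The symmetric convex body $C_j\cap V$ contains $k$ linearly independent integer vectors, and thus the cross-polytope they generate. Together with Minkowski's first theorem, this gives
\begin{equation}\label{eq:mink}
1/n!\le\Phi_j\le(2/\mu_j)^k\le(2G)^n.
\end{equation}

Suppose that $j$ and $j+1$ are both in the interval. Since $x^{j+1}\notin\Sigma(T_j)$, we have $\wid_{T_{j+1}}(\pi^j)\ge W-1$, and so $\|\pi^j\|_{T_{j+1}}\ge4n$. Thus the central chord of $C_{j+1}$ in direction $\pi^j$ is at most $\mu_j/(4n)$ times as long as that of $C_j$.

If a symmetric convex body in $V$ has a central chord of length $\alpha$, and its orthogonal projection along that chord has volume $\gamma$, then its volume lies between $\alpha\gamma/k$ and $\alpha\gamma$. Indeed, the length of the parallel chords is a nonnegative concave function on the projection with maximum $\alpha$. (For $k=1$ read $\gamma=1$.) The projection of $C_{j+1}\cap V$ is contained in that of $C_j\cap V$, and therefore
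\[
\Phi_{j+1}\le\frac{k\mu_j}{4n}\,\Phi_j\le\min\left\{\frac{\Phi_j}4,\ \Phi_j^{1-1/k}\right\}.
\]
Here we used $\mu_j\le1$ and $\mu_j\le2\Phi_j^{-1/k}$.

While $\Phi_j\ge2$, we get $\log\Phi_{j+1}\le(1-1/n)\log\Phi_j$. By \eqref{eq:mink}, at most $1+n\ln(n\log2G)$ indices of the interval have $\Phi_j\ge2$. Since $\Phi_{j+1}\le\Phi_j/4$, at most $1+\log(2\cdot n!)$ have $\Phi_j<2$. The lemma follows from $\log G=O(n^3+n\log R)$.
\end{proof}

\subsection{Several convex sets}

Let $\mathcal N$ be a finite set of slabs in $F$. A {\em cell} of $\mathcal N$ is a nonempty polyhedron obtained by choosing, for each slab, one of the two closed halfspaces that form its complement, and intersecting the chosen halfspaces. The only cell of the empty family is $F$. Different cells lie in different regions of the arrangement of the middle hyperplanes of the slabs. Hence, if $|\mathcal N|\le s$, there are at most $(s+1)^r$ cells, and at most $(s+1)^{r-1}$ of them meet a given hyperplane of $F$.

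When $m(S)>1$, we do not know which of the points returned by the oracle belong to the same convex set. We therefore keep weighted guesses, as Ben-David, P\'al and Shalev-Shwartz \cite{BPS} do in online learning. We select a few slabs by the reweighting method of Clarkson \cite{Clarkson} and Br\"onnimann and Goodrich \cite{BG}, and we update the selection in blocks of dyadic length, following Bentley and Saxe \cite{BS}.

We use the $\epsilon$-net theorem \cite{HW,BEHW}: in a finite set system of VC-dimension at most $v$ with a probability measure, for $0<\eta\le1/2$ there are $O(v\eta^{-1}\log\eta^{-1})$ elements that meet all sets of measure at least $\eta$. We apply it with slabs as elements and, for each $x\in F$, the set of slabs containing $x$. If $\ell$ slabs are shattered, then $2^\ell\le\sum_{i\le r}2^i\binom{2\ell}i$, since the sum bounds the number of faces in an arrangement of $2\ell$ hyperplanes. So $\ell=O(n)$, and we obtain:
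\begin{itemize}
\item[$(*)$] In a finite weighted family of slabs, the points that lie in slabs carrying at least a fraction $\eta$ of the total weight can be covered by $O(n\eta^{-1}\log\eta^{-1})$ members of the family.
\end{itemize}

Let $m=2^h$, where $h\ge0$ is an integer. Fix a positive integer $a=O(n(h+1)^2)$ such that, for $i=0,\dots,h$ and $\eta=1/(2^{i+2}(h+1))$, the bound in $(*)$ is at most $a2^i$. Put
\[
\epsilon:=\frac1{4m},\qquad s:=2am,\qquad N:=m\lceil6D\ln(8m)\rceil.
\]

\begin{proposition}\label{prop:cover}
With at most $3aN(h+1)(s+1)^{r-1}$ evaluations of $\lambda$, one can compute a set $\mathcal N$ of at most $s$ slabs in $F$ with the following property: if $m\ge m(S)$, then $\lambda(P)\succeq w^*$ for every cell $P$ of $\mathcal N$.
\end{proposition}

\begin{proof}
We perform rounds $j=0,\dots,N-1$. At the start of round $j$ we have points $x^1,\dots,x^j\in\Omega$ and weights $u_j(I)\ge0$ on the sets $I\subseteq\{1,\dots,j\}$, with total $M_j$. Weights that have not been assigned are 0. A set $I$ has positive weight only if $T_I:=\{x^i:i\in I\}$ is free. Initially $u_0(\emptyset)=1$. For a weight function $\nu$ and $x\in F$, write $\nu[x]$ for the sum of $\nu(I)$ over the sets $I$ with $\nu(I)>0$ and $x\in\Sigma(T_I)$.

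Define $i(j)$ by $2^{i(j)}=\gcd(j,m)$. Round $j$ has three steps.
\begin{enumerate}[(a)]
\item If $i(j)=h$, let $\nu_j:=u_j$ and $\mathcal M_j:=\emptyset$. Otherwise let $j':=j-2^{i(j)}$, $\nu_j:=u_j-u_{j'}$ and $\mathcal M_j:=\mathcal N_{j'}$. Let $\mathcal A_j$ be a smallest set of slabs $\Sigma(T_I)$ with $\nu_j(I)>0$ that covers all $x\in F$ with $\nu_j[x]\ge\epsilon M_j/(h+1)$. Put $\mathcal N_j:=\mathcal M_j\cup\mathcal A_j$.
\item Let $w^{j+1}$ be the lexicographically smallest value of $\lambda$ on the cells of $\mathcal N_j$, reusing the values already known. If $w^{j+1}=\infty$, return $\mathcal N_j$. Otherwise write $w^{j+1}=(t^{j+1},x^{j+1})$.
\item Consider each $I$ with $u_j(I)>0$. If $x^{j+1}\in\Sigma(T_I)$, double its weight. Otherwise keep its weight and, if $T_I\cup\{x^{j+1}\}$ is free, give $I\cup\{j+1\}$ the weight $\epsilon u_j(I)$. This defines $u_{j+1}$.
\end{enumerate}
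After the last round, return a family $\mathcal N_j$ for which $w^{j+1}$ is lexicographically largest.

Weights never decrease, so $\nu_j\ge0$. In step (a) we have $i(j')>i(j)$. Unwinding the recursion, we find a set $J_j\subseteq\{0,\dots,j\}$ on which $i(\cdot)$ is injective, so that $|J_j|\le h+1$, and such that
\begin{equation}\label{eq:dyadic}
u_j=\sum_{l\in J_j}\nu_l,\qquad\mathcal N_j=\bigcup_{l\in J_j}\mathcal A_l.
\end{equation}

\noindent{\bf Claim 1:} {\em $M_{j+1}\le(1+2\epsilon)M_j$.}

\noindent The point $x^{j+1}$ lies in no slab of $\mathcal N_j$. Hence $\nu_l[x^{j+1}]<\epsilon M_j/(h+1)$ for all $l\in J_j$, and $u_j[x^{j+1}]<\epsilon M_j$ by \eqref{eq:dyadic}. So the doubling adds at most $\epsilon M_j$ to the total weight, and the new sets add at most $\epsilon M_j$ as well.
\smallskip

\noindent{\bf Claim 2:} {\em $|\mathcal N_j|\le s$ for all $j$, and the number of evaluations is as stated.}

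\noindent The total weight of $\nu_j$ is at most $2^{i(j)+2}\epsilon M_j$. This follows from Claim 1 if $i(j)<h$, and from $2^{h+2}\epsilon=1$ if $i(j)=h$. By $(*)$ we get $|\mathcal A_j|\le a2^{i(j)}$, and \eqref{eq:dyadic} gives $|\mathcal N_j|\le2am=s$. At most $N/2^i$ rounds have $i(j)=i$, so $\sum_j|\mathcal A_j|\le aN(h+1)$.

A cell $P$ of $\mathcal N_j$ is contained in a cell $P'$ of $\mathcal M_j$. If $P=P'$, then either $\lambda(P)$ is already known or $P=F$. If $P\ne P'$, a segment from $P$ to $P'\setminus P$ leaves $P$ on a boundary hyperplane of a slab of $\mathcal A_j$, so $P$ meets that hyperplane. Round $j$ thus needs at most $1+2|\mathcal A_j|(s+1)^{r-1}$ evaluations. Summing over $j$ proves the claim.
\smallskip

\noindent{\bf Claim 3:} {\em If $m\ge m(S)$, then $w^j\succeq w^*$ for some $j$.}

\noindent Suppose not. Then all $N$ rounds are completed, and some integer-free convex set $C$ contains $x^j$ for at least $N/m$ indices $j$. We follow one set $I$ through the rounds, starting from $I=\emptyset$. Whenever $x^{j+1}\in C\setminus\Sigma(T_I)$, we replace $I$ by $I\cup\{j+1\}$. The new set $T_I$ lies in $C$ and is therefore free, so the weight we are following is multiplied by $\epsilon$. By Lemma~\ref{lem:chain} this happens at most $D$ times. In every other round with $x^{j+1}\in C$ the weight doubles, and in the remaining rounds it does not decrease. With Claim 1 we obtain
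\[
2^{N/m}(\epsilon/2)^D\le M_N\le\exp(N/(2m)),
\]
that is, $(\ln2-\frac12)N/m\le D\ln(8m)$. As $\ln2-\frac12>\frac16$, this contradicts the choice of $N$.
\smallskip

By Claim 3, if $m\ge m(S)$, the family $\mathcal N_j$ that is returned satisfies $\lambda(P)\succeq w^{j+1}\succeq w^*$ for all its cells $P$.
\end{proof}

\subsection{The accelerated algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a trial value $m=2^h$, we define for each flat $F$ a family $\mathcal D(F)$ of polyhedra covering $F\cap\Z^n$. If $F$ is a point, $\mathcal D(F):=\{F\}$. Otherwise we compute $\mathcal N$ by Proposition~\ref{prop:cover}. The integer points in its slabs lie in at most $2Ws$ flats $F'$ of dimension $\dim F-1$, and $\mathcal D(F)$ consists of the cells of $\mathcal N$ and the members of all the families $\mathcal D(F')$.

Let $\mathcal D:=\mathcal D(\R^n)$. At most $(2Ws)^{n-r}$ flats of dimension $r$ occur in the recursion. Since $s+1\le2Ws$, we have $|\mathcal D|\le(n+1)(2Ws)^n$, and computing $\mathcal D$ together with the values of $\lambda$ on its members takes at most
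\[
3naN(h+1)(2Ws)^{n-1}+(2Ws)^n
\]
evaluations, of at most $n+1$ calls each. Recall that $W=O(n^3)$, $s=O(nm(h+1)^2)$, $N=O(m(h+1)D)$ and $h+1=\log2m$. Hence both the number of calls and $n|\mathcal D|$ are bounded by an expression of the form \eqref{eq:bound}.

Let $w$ be the lexicographically smallest value of $\lambda$ on $\mathcal D$. Since $\mathcal D$ covers $\Z^n$, we have $w\preceq w^*$. Thus $w=w^*$ if and only if $w$ is feasible or $w=\infty$, which we can check. If $m\ge m(S)$, then $w=w^*$: the cells satisfy $\lambda(P)\succeq w^*$ by Proposition~\ref{prop:cover}, and single integer points satisfy it by the definition of $w^*$.

The {\em search} tries $m=1,2,4,\dots$ until $w=w^*$, which happens for some $m<2m(S)$. If $w^*=\infty$, the problem is infeasible. Otherwise write $w^*=(L,z)$ and compute, with at most $n|\mathcal D|$ further calls,
\[
U:=\min\{t:(t,x)\in\hat S,\ x\in P\cap B(z)\text{ for some }P\in\mathcal D\}.
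\]
Each point of the compact set over which we minimize satisfies $(t,x)\succeq(L,z)$ and $x\prec z$, so $U>L$. Every feasible point has $t\ge L$, and has $t\ge U$ if $x\prec z$. Hence $Q(z,L,U)$ contains all feasible points. Summing over the trial values, the search makes a number of calls bounded by \eqref{eq:bound} with $m=m(S)$.

Now run Algorithm~\ref{alg:main}, and at the start of each iteration advance the search by one call. If the search ends first, either report infeasibility or replace the current triple by $(z,L,U)$. From then on the test in step~\ref{step:insert} always fails. Indeed, $(\bar t,\bar x)\in Q(z,L,U)$ would give $(\bar t,\bar x)\succeq w^*$ by Proposition~\ref{prop:hull}. As $w^*\in S'$, equality would hold, and the algorithm would have stopped in step~\ref{step:opt}. So each further iteration either stops or adds a new violated inequality \eqref{eq:mixed} of this triple, and at most $n+1$ more cuts are added. Together with Theorem~\ref{thm:finite}, this proves both bounds.
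\end{proof}

\section{Comparison with arbitrary oracle algorithms}\label{sec:lower}

The bounds of this section apply to all deterministic algorithms, whether or not they use cuts. A call may involve any polyhedron and any real objective, and the oracle may return any optimal solution.

\begin{theorem}\label{thm:lower}
Let $q\ge0$ be an integer and $R\ge6^{13^q}$. No deterministic algorithm with at most $q$ calls solves $\min\{t:(t,x)\in S,\ x\in\Z^2\}$ for all rational polytopes $S\subseteq[0,R]^3$. The same holds if $t$ is required to be integer.
\end{theorem}

By Theorems~\ref{thm:main} and~\ref{thm:lower}, the worst-case number of calls for convex sets is $\Theta(\log\log R)$ for every fixed $n\ge3$, and also for $n=2$ when $p\ge1$.

The proof uses an adversary who commits only to $T\subseteq S\subseteq O$, where $T\subseteq\R\times\R^2$ is a rational polytope containing the origin and $O\supseteq T$ is convex. We call $(T,O)$ {\em $k$-hard} if there are a lattice basis $b^1,b^2$ of $\Z^2$ and a positive integer $\theta$ such that, in the coordinates $(\tau,\xi)$ given by $t=\theta\tau$ and $x=\xi_1b^1+\xi_2b^2$,
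\begin{itemize}
\item[(H1)] every point of $T$ satisfies $\tau\ge0$ and $\|\xi\|_\infty\le(1+\tau)/k$;
\item[(H2)] $O$ contains $[1,k]\times[0,k]^2$.
\end{itemize}

\begin{lemma}\label{lem:adversary}
Let $k\ge6$ be an integer and let $(T,O)$ be $k^{13}$-hard. For every call there are a $k$-hard pair $(T',O')$ with $T\subseteq T'\subseteq O'\subseteq O$ and an answer that is correct for all compact sets $S$ with $T'\subseteq S\subseteq O'$.
\end{lemma}

\begin{proof}
The admissible changes of coordinates can be composed, so we may assume that (H1) and (H2) hold for $k^{13}$ in the coordinates $(t,x)$. Let $\rho:=k^3$, $v:=(1,1+1/\rho)$, and
\[
p^0:=(k^9,\mathbf0),\quad p^1:=(k^4,k^2v),\quad p^2:=(k^8,k^5v),\quad p^3:=(k^9,k^5v).
\]
By (H2), the polytope $M:=\conv(T\cup\{p^0,p^1,p^2,p^3\})$ is contained in $O$. We answer the call as if $S=M$.

Combine the inequalities of $M$ with their optimal dual multipliers in the linear program just solved, or with their Farkas multipliers if it is infeasible. This gives an affine function $\varphi$, nonnegative on $M$ and possibly constant, such that the answer remains correct when $M$ is replaced by $\{\varphi\ge0\}$. If the answer is a point, then $\varphi$ vanishes there by complementary slackness. Put $O':=O\cap\{\varphi\ge0\}$. It remains to choose $T'$ with $T\subseteq T'\subseteq M$ that contains the returned point, if any, and makes $(T',O')$ $k$-hard.

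The set $\Gamma:=\{(t,\sigma):\varphi(t,\sigma v)\ge0\}$ is convex and contains $(0,0)$, $(k^9,0)$, $(k^4,k^2)$, $(k^8,k^5)$ and $(k^9,k^5)$. Let $H$ be the {\em upper} halfplane $x_2\ge(1+1/\rho)x_1$ if the coefficient of $x_2$ in $\varphi$ is nonnegative, and the {\em lower} halfplane $x_2\le(1+1/\rho)x_1$ otherwise. Then
\begin{equation}\label{eq:side}
(t,x_1)\in\Gamma\text{ and }x\in H\quad\Longrightarrow\quad\varphi(t,x)\ge0.
\end{equation}

\noindent{\bf Case 1:} {\em $\varphi(p^i)=0$ for some $i\in\{2,3\}$.}

\noindent Put $T':=M$ and $\theta:=1$. Choose the basis $(1,2),(0,1)$ if $H$ is upper, and $(1,1),(1,0)$ if $H$ is lower. Both basis vectors lie in $H$.

The function $\varphi$ is nonnegative on the ray from $p^i$ through $p^1$. This ray contains a point $(0,\sigma v)$ with
\[
\sigma\ge k^2-k^4\,\frac{k^5-k^2}{k^8-k^4}\ge k^2-k\ge2k.
\]
Hence $\Gamma\supseteq[0,k^4]\times[0,2k]$. For $\xi\in[0,k]^2$ we have $x\in H\cap([0,2k]\times[0,3k])$, so (H2) follows from \eqref{eq:side} and from (H2) for $O$.

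In the new coordinates $\|\xi\|_\infty\le3\|x\|_\infty$. Thus $\|\xi\|_\infty$ is at most $3(1+t)/k^{13}$ on $T$, is 0 at $p^0$, is at most $6k^2\le k^4/k$ at $p^1$, and is at most $6k^5\le k^8/k$ at $p^2$ and $p^3$. By convexity, (H1) holds for $T'$.
\smallskip

\noindent{\bf Case 2:} {\em $\varphi(p^2)>0$ and $\varphi(p^3)>0$.}

\noindent Put $T':=\conv(T\cup\{p^0,p^1\})$. This set contains all zeros of $\varphi$ in $M$, and hence the returned point. Let $\theta:=k^8$ and $b^1:=(\rho,\rho+1)$. Let $b^2:=(\rho-1,\rho)$ if $H$ is upper, and $b^2:=(1,1)$ if $H$ is lower. Again $b^1,b^2$ is a lattice basis contained in $H$.

We have $\Gamma\supseteq[k^8,k^9]\times[0,k^5]$. For $\xi\in[0,k]^2$ we have $x\in H\cap[0,3k^4]^2$, so (H2) follows as before.

Now $\|\xi\|_\infty\le2(\rho+1)\|x\|_\infty\le k^4\|x\|_\infty$. On $T$ this is at most $(1+k^8\tau)/k^9\le(1+\tau)/k$. Moreover $\xi=\mathbf0$ at $p^0$ and $\xi=(1/k,0)$ at $p^1$. By convexity, (H1) holds for $T'$.
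\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The map $x\mapsto(x+(1,1))/2$ sends $\Lambda:=(1,1)+2\Z^2$ onto $\Z^2$ and $[0,R]^2$ into itself. We may therefore replace the condition $x\in\Z^2$ by $x\in\Lambda$.

The pair $(\{\mathbf0\},[0,R]^3)$ is $6^{13^q}$-hard. Answer the calls by Lemma~\ref{lem:adversary}. When the algorithm stops, we have a 6-hard pair $(T,O)$ such that all answers are correct for every polytope between $T$ and $O$. In the corresponding coordinates, $\Lambda$ is a nonzero coset of $2\Z^2$. So all its points have $\|\xi\|_\infty\ge1$, and it contains a point $\xi^*\in\{0,1\}^2$.

By (H1), every feasible point of $S_1:=T$ has $\tau\ge5$. By (H2), $S_2:=\conv(T\cup\{(1,\xi^*)\})$ is contained in $O$. It has a feasible point with $\tau=1$, at which $t=\theta$ is an integer. Hence an optimal solution for $S_2$ exists and is not feasible for $S_1$. No output is correct for both sets.
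\end{proof}

We turn to the dependence on $m(S)$. Say that a call {\em excludes} a point if its answer would become wrong when that point is added to $S$. The excluded points are those of the queried polyhedron that are strictly better than the answer, or all its points if the answer is ``empty''. They form a convex set disjoint from $S$.

\begin{proposition}\label{prop:grid}
Let $n\le m\le nR$. Every deterministic algorithm that solves \eqref{eq:problem} with $p=0$ for all compact sets $S\subseteq[0,R]^n$ with $m(S)\le m$ makes at least $(m/n)^n$ calls on one of them.
\end{proposition}

\begin{proof}
Let $k:=\lfloor m/n\rfloor$ and $S_0:=\{x\in[0,k]^n:x_i\in\frac12+\Z\text{ for some }i\}$. The set $S_0$ and the sets $S_0\cup\{z\}$ with $z\in\{0,\dots,k\}^n$ all satisfy $m(S)\le nk\le m$. The segment between two different points $z$ meets $S_0$, so a call on $S_0$ excludes at most one of them. All $(k+1)^n\ge(m/n)^n$ points must be excluded before the algorithm can report that $S_0$ is infeasible.
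\end{proof}

\begin{remark}
The same argument explains why Algorithm~\ref{alg:main} keeps the set $Z$, while the algorithm of \cite{CDDR} needs no record of earlier iterations besides its cuts. Let $n=p=1$, and minimize $y$ over the union of $[0,R]\times\{0\}$ and the segments $\{j+\frac12\}\times[-1,0]$, $j=0,\dots,R-1$. Every cut other than $y\ge0$ holds strictly on $(0,R)\times\{0\}$. So, after finitely many such cuts, there is $\eta\in(0,1)$ such that all of them hold on $[\frac12,R-\frac12]\times[-\eta,0]$. In particular the relaxation still has a negative optimum, and a finite algorithm must eventually add $y\ge0$. A call on the current relaxation excludes at most one of the points $(j,-\eta)$, $j=1,\dots,R-1$, and each of them would make $y\ge0$ invalid. Thus a method that justifies each cut from the earlier cuts and fewer than $R-1$ new calls on the current relaxation does not terminate.
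\end{remark}

\section{Concluding remarks}\label{sec:conc}

Our bounds count iterations and oracle calls. We make no claim on running time: the computations between calls are finite, but they include shortest vector problems and the selection of the families $\mathcal A_j$. The gain in Theorem~\ref{thm:main} comes from the search that supplies the parameters of the cuts, and not from reoptimization. This is why all calls made by the search are included in the count.

For fixed $n\ge3$, the bound \eqref{eq:bound} is optimal in $R$ when $m$ is fixed, and its exponent of $m$ is optimal. We do not know whether the product of $m^n$ and $\log\log R$ is necessary, and we have not optimized the dependence on $n$. It also remains open whether Theorem~\ref{thm:lower} extends to randomized algorithms.

\end{document}
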